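# An Exact Margin Law for Support Vector Machines with Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for support vector machines (SVMs) grow quickly with the regularization constant $C$, while the test error barely moves. This paper determines the true dependence for the Gaussian kernel in fixed dimension $d$. For inputs with a bounded density and finite moments, the difference between the true and the empirical margin error of the SVM $f$ trained on $m$ examples is
$$\frac{1}{d!\,m}\left(\frac{\ln\|f\|^2}{\ln\ln\|f\|^2}\right)^d+o(1).$$
The equality holds from constant $C$ up to the hard margin SVM that fits noisy labels exactly, where the difference is of order one. For the hard margin SVM it also equals the number of coefficients, per example, of the separating polynomial of least degree. On the line, with noisy labels, the classification error converges to the asymptotic error of the nearest neighbour rule. Finally, a determinant version of the radius–margin bound, valid for every kernel, gives a distribution-free bound on the expected error at the price of a factor $e$.

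**Keywords:** support vector machine, Gaussian kernel, margin, generalization prediction, interpolation

## 1. Introduction

A long-standing goal of learning theory is to predict the error of an SVM from its training set. Most predictions rest on the norm of the weight vector, or equivalently on the margin. The radius–margin bound (Vapnik and Chervonenkis, 1974; Vapnik, 1998) is proportional to the squared norm, as is its recent sharp high-probability form (Hanneke and Kontorovich, 2026). The complexity term of the PAC-Bayes bound (Langford, 2005) is also quadratic.

Parrado-Hernández et al. (2012) tightened the PAC-Bayes bound by learning the prior from data. Their experiments with the Gaussian kernel end on an unexplained observation. When $C$ increases, the bounds rise steeply and the test error rises only slightly, so that the bounds appear to overreact. Belkin et al. (2018) later showed how large the discrepancy can be. Fitting $m$ noisy labels in $\mathbb R^d$ requires a norm of at least $\exp(cm^{1/d})$, so every bound that is polynomial in the norm diverges. The fat-shattering dimension is only polylogarithmic in the norm (Belkin, 2018). However, a bound that is to lie between a positive Bayes error and one needs accurate constants, and Belkin et al. left open whether such a bound exists.

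Other work approaches this regime from several sides. The fraction of support vectors estimates the probability of a margin violation (Campi and Garatti, 2023), and its limit is known when the regularization is strong enough for consistency (Steinwart, 2003). Exact errors of maximum margin classifiers are known in high-dimensional Gaussian models (Montanari et al., 2019). For least squares interpolation with the Gaussian kernel, spectral calculations predict catastrophic overfitting (Mallinar et al., 2022; Medvedev et al., 2024). Gaussian kernel methods are also known to become polynomial methods when the sample is fixed and the bandwidth tends to infinity (Driscoll and Fornberg, 2002; Lippert and Rifkin, 2006).

Here the bandwidth is fixed and the sample grows. We show that the norm does determine the generalization gap, through an explicit logarithmic function that involves neither the distribution nor the bandwidth. We know of no earlier equality of this kind for a kernel SVM in a regime where the gap does not vanish. The law concerns the margin error. It bounds the classification error from above, and we show that its constant is optimal for that purpose in every dimension.

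Section 2 fixes the setting and reviews the link between margin errors and support vectors. Section 3 proves three uniform statements about polynomials on a random sample. Section 4 derives the margin law and its consequences. Section 5 gives the distribution-free bound, and Section 6 discusses what remains open.

## 2. Support Vectors and Margin Errors

This section introduces the quantities to be compared. The examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ are independent copies of $(x,y)$, and the first $m$ form the training set. Let $\eta(x)=\Pr(y=1\mid x)$, and let $R^*=\mathbb E\min(\eta,1-\eta)$ be the Bayes error. Except in Section 5, we make the following assumption.

**Assumption 1 (Regular inputs)** *The input $x$ has a bounded density, all moments of $\|x\|$ are finite, and both labels have positive probability.*

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. The bandwidth is fixed, and after rescaling we take $\sigma=1$. The SVM without threshold is
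$$f_C=\arg\min_{f\in\mathcal H}\ \frac12\|f\|^2+C\sum_{i=1}^m(1-y_if(x_i))_+ .$$
For $C=\infty$ it minimizes $\|f\|$ subject to $y_if(x_i)\ge1$ for all $i$.

The inputs are almost surely distinct, so $f_C=\sum_i\alpha_iy_i\kappa(x_i,\cdot)$ with unique $\alpha_i\in[0,C]$. Put
$$A=\{i:\alpha_i>0\},\qquad B=\{i:y_if_C(x_i)<1\},\qquad F=A\setminus B.$$
The optimality conditions give $\alpha_i=C$ on $B$ and $f_C(x_i)=y_i$ on $F$. Consequently
$$\|f_C\|^2=\sum_i\alpha_iy_if_C(x_i)\le\sum_i\alpha_i\le Cm. \tag{1}$$

**Definition 2 (Errors)** *The classification error, the true margin error and the empirical margin error of $f$ are*
$$R(f)=\Pr(yf(x)\le0),\qquad V(f)=\Pr(yf(x)<1),\qquad \hat V(f)=\frac1m\,\#\{i:y_if(x_i)<1\}.$$

Thus $R\le V$ and $\hat V(f_C)=|B|/m$. The next lemma is a weak form of a theorem of Campi and Garatti (2023). We include a short proof.

**Lemma 3 (Support vector estimate)** *For every $C\in(0,\infty]$ and $\varepsilon\in(0,1)$,*
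$$\Pr\big(\,\big|V(f_C)-|A|/m\big|>\varepsilon\big)\le2(m+1)(1-\varepsilon/2)^{\lfloor\varepsilon m/2\rfloor}.$$

**Proof** Let $A_n$ and $V_n$ refer to the first $n$ examples, and let $k\le n'\le n$. The inclusion $A_n\subset\{1,\dots,n'\}$ holds exactly when the SVM of the first $n'$ examples has margin at least one on the others. In that case the two SVMs coincide. By exchangeability, for every interval $J$,
$$\Pr(|A_n|=k,V_n\in J)\prod_{l=n'+1}^n\Big(1-\frac kl\Big)=\mathbb E\Big[\mathbf 1\{|A_{n'}|=k,V_{n'}\in J\}(1-V_{n'})^{n-n'}\Big].$$
Let $s=\lfloor\varepsilon m/2\rfloor$. Apply the identity with $(n',n)=(m-s,m)$ and $J=(k/m+\varepsilon,1]$, and then with $(n',n)=(m,m+s)$ and $J=[0,k/m-\varepsilon)$. Whenever $J$ is nonempty we have $k\le n'$ and $|k/l-k/m|\le\varepsilon/2$ in every factor. Both cases therefore give $\Pr(|A_m|=k,V_m\in J)\le(1-\varepsilon/2)^s$. Summing over $k$ finishes the proof. ■

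The gap $V-\hat V$ is therefore close to $|F|/m$. Our task is to compute $|F|$ from the norm.

## 3. Polynomials on a Random Sample

This section shows that the sample is in general position with respect to polynomials, in a quantitative sense. The statements must hold for all subsets of the sample at once, since the SVM chooses its own support vectors.

Let $N(j)=\binom{j+d}{d}$ be the dimension of the space of polynomials of degree at most $j$. Write $|p|$ for the sum of the absolute values of the coefficients of $p$, so that $|pq|\le|p||q|$. We use the scales
$$D=m^{1/d},\qquad \Gamma=D^{D/2},\qquad \rho(n)=(d!\,n/m)^{1/d}.$$
Degree $\rho(n)D$ corresponds to dimension $n+o(m)$.

Let $r=r_m$ be the least number $r\ge1$ with $\Pr(\|x\|>r)\le m^{-3}$. Then $r=m^{o(1)}$, and almost surely, for large $m$, all inputs lie in the ball $\mathbb B=\{\|x\|\le r\}$. Every factor of the form $m^{O(1)}$, $e^{O(D)}$, $r^{O(D)}$ or $e^{r^2}$ is $\Gamma^{o(1)}$. This slack is what makes exact constants accessible.

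Constants and $o(1)$ terms may depend on the distribution and on a fixed $\varepsilon\in(0,1)$. They never depend on $C$ or on the subset under consideration.

### 3.1 Small Values

We start from the Remez inequality of Brudnyi and Ganzburg (1973). If $Q\subset\mathbb R^d$ is a convex body, $E\subset Q$ has positive volume and $\deg p\le j$, then
$$\sup_{z\in Q}|p(z)|\le\Big(\frac{4d\operatorname{vol}Q}{\operatorname{vol}E}\Big)^j\sup_{z\in E}|p(z)|.$$

**Lemma 4 (Small ball estimate)** *There is a constant $c$ such that, if $j\ge1$, $\deg p\le j$, $|p|\ge1$ and $0<u\le1$, then $\Pr(|p(x)|\le u^j)\le c\,u^{1/(d+1)}$.*

**Proof** Since $N(j)\le2^{dj}$, some coefficient has absolute value at least $2^{-dj}$. The coefficients of a univariate polynomial of degree at most $j$ are bounded by $3^j$ times its supremum on $[-1,1]$. Using this in each variable gives $\sup_{z\in[-1,1]^d}|p(z)|\ge6^{-dj}$.

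By the Remez inequality, for $b\ge1$ the set $\{z\in[-b,b]^d:|p(z)|\le u^j\}$ has volume at most $4d\,6^d(2b)^du$. The probability in question is thus $O(b^du+1/b)$. Take $b=u^{-1/(d+1)}$. ■

A space of dimension $n$ always contains a nonzero function that vanishes at $n-1$ given points. The next lemma says that a function cannot be very small at many more. The proof is a compression argument in the manner of Littlestone and Warmuth (1986).

**Lemma 5 (Few small values)** *Given $K$ and $\varepsilon$, there is $L$ such that the following holds for large $m$. Let $W$ be a fixed linear space of pairs $h=(h_1,h_{-1})$ of polynomials of degree at most $KD$. With probability at least $1-2^{-m}$, every $h\in W$ with $|h_1|,|h_{-1}|\ge1$ satisfies*
$$\#\{i:|h_{y_i}(x_i)|\le e^{-LD}\}\le\dim W+\varepsilon m.$$

**Proof** Put $j=\lfloor KD\rfloor$ and $\tau=N(j)e^{-LD}$, and fix a Euclidean norm on $W$. Suppose that $h$ violates the claim, with index set $U$. For $s=\pm1$, let $\ell_s$ be the linear functional that extracts a largest coefficient of $h_s$, multiplied by its sign. The polyhedron
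$$\{g\in W:\ \ell_1(g_1)\ge1,\ \ \ell_{-1}(g_{-1})\ge1,\ \ |g_{y_i}(x_i)|\le\tau\ \text{ for } i\in U\}$$
contains $N(j)h$. Let $g$ be its point of least norm. By the optimality conditions and Carathéodory's theorem for cones, $g$ remains the point of least norm when $U$ is replaced by some $T\subset U$ with $|T|\le\dim W$.

There are at most $4N(j)^23^m$ choices of $(\ell_1,\ell_{-1},T,U)$. For each choice, $g$ is a function of the examples in $T$ alone, and $|g_1|,|g_{-1}|\ge1$. The set $U\setminus T$ has at least $\varepsilon m$ examples. By Lemma 4, each of them independently meets its constraint with probability at most $\beta=2c(2^de^{-L/K})^{1/(d+1)}$. For large $L$ we have $4N(j)^23^m\beta^{\varepsilon m}\le2^{-m}$. ■

### 3.2 Interpolation

We next interpolate on an arbitrary subset with almost the degree suggested by counting dimensions. We use the maximal volume principle of numerical linear algebra (Gu and Eisenstat, 1996).

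**Lemma 6 (Uniform interpolation)** *Given $\varepsilon$, there is $L$ such that almost surely, for large $m$, the following holds. For every $U\subset\{1,\dots,m\}$ and every index $i\notin U$, some polynomial $q$ satisfies*
$$q(x_i)=1,\qquad q(x_k)=0\ \ (k\in U),\qquad \deg q\le(\rho(|U|)+\varepsilon)D,\qquad |q|\le e^{LD}.$$

**Proof** Fix a small $\theta\in(0,1/4)$ and then a large $b$. For $1\le n\le m$ let
$$j_n=\lceil(d!\,n)^{1/d}\rceil,\qquad \tau_n=(n/2m)^{bj_n}.$$
Note that $N(j_n)>n$. Let $v_n(z)$ be the vector of monomials of degree at most $j_n$. We identify polynomials with their coefficient vectors.

We claim that almost surely, for large $m$, whenever $U'\subset U$ and $|U|=n$, at most $\theta n$ of the vectors $v_n(x_k)$ with $k\in U\setminus U'$ lie within $\tau_n$ of the span of the vectors indexed by $U'$. Indeed, choose a unit vector $p$ orthogonal to that span, depending only on the inputs in $U'$. Then $|p|\ge1$, and $|p(x_k)|\le\tau_n$ at each point in question. By Lemma 4, the failure probability for a given $n$ is at most
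$$(3em/n)^n\big(c\,(n/2m)^{b/(d+1)}\big)^{\theta n}\le(n/2m)^{3n}$$
when $b$ is large. The sum over $n$ is $O(m^{-2})$, and the claim follows from the Borel–Cantelli lemma. For the same reason, we may assume that all inputs lie in $\mathbb B$ and are at mutual distances at least $m^{-4}$.

Now let $|U|=n\ge1/\theta$. Choose $U'\subset U$ to maximize $\tau_n^{-|U'|}$ times the volume spanned by the vectors $v_n(x_k)$, $k\in U'$, giving the empty set volume one. Adding an index cannot improve this quantity, so all remaining vectors lie within $\tau_n$ of the span. Hence $|U\setminus U'|\le\theta n$. Removing an index cannot improve it either, so the dual basis $(\ell_k)_{k\in U'}$ of the span has Euclidean norms at most $1/\tau_n$.

Write
$$v_n(x_i)=\sum_{k\in U'}\ell_k(x_i)\,v_n(x_k)+w,$$
with $w$ orthogonal to the span. The coordinate of the constant monomial shows that either $\|w\|\ge1/2$ or $|\ell_k(x_i)|\ge1/(2n)$ for some $k$. Take the polynomial $w/\|w\|^2$ in the first case and $\ell_k/\ell_k(x_i)$ in the second. It equals one at $x_i$, has degree at most $j_n$, and has coefficient sum at most $2nN(j_n)/\tau_n$. It vanishes at all but $\theta n+1\le2\theta n$ points of $U$.

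Repeat the construction on the points that remain. The successive sizes satisfy $n_s\le(2\theta)^sm$, so after $O(\ln m)$ steps fewer than $1/\theta$ points are left. For each of them take an affine function that vanishes there and equals one at $x_i$, with coefficient sum $m^{O(1)}$. Let $q$ be the product of all the factors. Then
$$\deg q\le\rho(|U|)D+(d!)^{1/d}D\sum_{s\ge1}(2\theta)^{s/d}+O(\ln m),$$
which is the required bound for small $\theta$. Also,
$$\ln|q|\le\sum_sO\big(n_s^{1/d}\ln(2m/n_s)\big)+O(\ln^2m)=O(D).\qquad ■$$

### 3.3 Passing to the Gaussian Kernel

Let $\omega(z)=e^{\|z\|^2/2}$. The functions $z^\beta/(\sqrt{\beta!}\,\omega(z))$, with $\beta$ ranging over multi-indices, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Degrees can thus be converted into norms and back.

**Lemma 7 (Degree and norm)** *Uniformly for $a\ge0$ in a bounded range, with $j=\lfloor aD\rfloor$:*

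*(a) If $\deg p\le j$, then $\|p/\omega\|\le|p|\,\Gamma^{a+o(1)}$.*

*(b) For $f\in\mathcal H$, the Taylor polynomial of order $j$ of $\omega f$ has error at most $\|f\|\,\Gamma^{-a+o(1)}$ on $\mathbb B$.*

*(c) The Taylor polynomial $E_j$ of order $j$ of $\omega$ has error at most $\Gamma^{-a+o(1)}$ on $\mathbb B$.*

**Proof** The norm in (a) is at most $|p|\sqrt{j!}$. By the Cauchy–Schwarz inequality, the error in (b) is at most $\|f\|(\sum_{k>j}r^{2k}/k!)^{1/2}$. The error in (c) is at most $\sum_{k>j/2}r^{2k}/k!$. Stirling's formula gives the three estimates. ■

For $i\in U$, let $q_i$ be given by Lemma 6 for the set $U\setminus\{i\}$, and put $g_U=\sum_{i\in U}y_i\omega(x_i)q_i/\omega$. Then, for every $U$,
$$g_U(x_i)=y_i\ \ (i\in U),\qquad \|g_U\|\le\Gamma^{\rho(|U|)+\varepsilon+o(1)},\qquad \sup_{z\in\mathbb B}|g_U(z)|\le\Gamma^{o(1)}. \tag{2}$$

For finite $C$ we need one more fact. All examples in $B$ carry the same weight $C$, and we must rule out that their contributions cancel on polynomials of low degree.

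**Lemma 8 (No cancellation)** *Let $n_0=\lceil m/D\rceil$. Given $\varepsilon$, almost surely, for large $m$, the following holds. For all disjoint index sets $F,B$ with $|B|\ge n_0$ and all signs $s_i$, there is a polynomial $p$ of degree at most $(\rho(|F|)+3\varepsilon)D$ that vanishes at the inputs in $F$ and satisfies*
$$\Big|\sum_{i\in B}s_i\,p(x_i)/\omega(x_i)\Big|>\Gamma^{-\varepsilon}|p|.$$

**Proof** Fix $F$, $B$ and the signs, for which there are at most $4^m$ choices. Fix $B_0\subset B$ of size $n_0$. Let $Z\subset\mathbb B^m$ be the set of input configurations that satisfy the conclusion of Lemma 6 but admit no such $p$.

Consider two configurations $(x_i),(x_i')\in Z$ that differ only in the first coordinates of the points in $B_0$. Let $h\in\mathbb R^{B_0}$ be the vector of differences. For $k\in B_0$, apply Lemma 6 in the first configuration to obtain polynomials $q_k$ and $\tilde q_k$ that equal one at $x_k$ and vanish on $F\cup B_0\setminus\{k\}$ and on $B_0\setminus\{k\}$, respectively. Set
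$$p_k(z)=\omega(x_k)\,\big(z^{(1)}-x_k^{(1)}\big)\,q_k(z)\,\tilde q_k(z).$$
This polynomial vanishes on $F$. Since $n_0=o(m)$, its degree is at most $(\rho(|F|)+3\varepsilon)D$. For $l\in B_0$, the derivative $\partial_1(p_k/\omega)(x_l)$ is one if $l=k$ and zero otherwise. Both $|p_k|$ and the second derivatives of $p_k/\omega$ on $\mathbb B$ are at most $\Gamma^{o(1)}$.

In both configurations, the signed sum for $p_k$ has absolute value at most $\Gamma^{-\varepsilon}|p_k|$. Subtracting the two sums and applying Taylor's theorem, for each $k$, gives
$$\|h\|_\infty\le M\big(\Gamma^{-\varepsilon}+\|h\|_\infty^2\big)$$
with a deterministic $M=\Gamma^{o(1)}\ge1$. So $\|h\|_\infty\le1/(2M)$ implies $\|h\|_\infty\le2M\Gamma^{-\varepsilon}$.

Cover $[-r,r]^{n_0}$ by at most $(5rM)^{n_0}$ cubes of side $1/(2M)$. Every section of $Z$ along the chosen $n_0$ coordinates then has measure at most $(10rM^2\Gamma^{-\varepsilon})^{n_0}$. Integrating over the other coordinates of the points in $B_0$ and using the bounded density, we obtain
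$$\Pr(Z)\le\Gamma^{-(\varepsilon-o(1))n_0}\le D^{-(\varepsilon-o(1))m/2}.$$
This remains summable in $m$ after multiplication by $4^m$. ■

## 4. The Margin Law for Gaussian SVMs

This section contains the main results. They are expressed through the following function of the norm. The constant 16 only keeps the logarithms in a convenient range.

**Definition 9 (Effective dimension)** *For $f\in\mathcal H$, let*
$$\Psi(f)=\frac1{d!}\Big(\frac{u}{\ln u}\Big)^d,\qquad u=\ln(16+\|f\|^2).$$

### 4.1 The Law Along the Regularization Path

**Theorem 10 (Margin law)** *Let Assumption 1 hold and let $c_0>0$. Let $\mathcal C_m\subset[c_0,\infty]$ be deterministic finite sets with $\ln|\mathcal C_m|=o(m)$. If finite values of $C$ are included, suppose that no constant classifier is optimal, that is, $R^*<\min_s\Pr(y=s)$. Then almost surely*
$$\max_{C\in\mathcal C_m}\Big|V(f_C)-\hat V(f_C)-\frac{\Psi(f_C)}m\Big|\longrightarrow0.$$

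**Proof** By Lemma 3, a union bound and the Borel–Cantelli lemma, it suffices to prove that $|F|=\Psi(f_C)+o(m)$ uniformly in $C$. Write $f=f_C$ and define $t$ by $\Gamma^{2t}=16+\|f\|^2$. Fix $\varepsilon$, and work on the almost sure events of Section 3.

*Step 1: the exponent $t$ is bounded.* By (1) and (2),
$$\|f\|^2\le\sum_{i\in A}\alpha_i=\langle f,g_A\rangle\le\|f\|\,\|g_A\|.$$
Therefore
$$t\le\rho(|A|)+\varepsilon+o(1). \tag{3}$$
In Definition 9 we have $u=tD\ln D$. If $t$ is bounded away from zero, then $\ln u=(1+o(1))\ln D$. Small values of $t$ are covered by the monotonicity of $u/\ln u$. Hence, uniformly,
$$\Psi(f)/m=t^d/d!+o(1). \tag{4}$$

*Step 2: the SVM is not close to a constant label.* We claim that there is $c_1>0$ such that, for large $m$,
$$\max_i|f(x_i)-s|\ge c_1\qquad(s=\pm1). \tag{5}$$
For $C=\infty$ this holds because both labels occur.

For finite $C$, the Bayes classifier has hinge risk $2R^*$, and $\mathcal H$ is dense in $L^1$ of the input distribution. So for some $c_1>0$, a fixed $g\in\mathcal H$ has hinge risk below $2\min_s\Pr(y=s)-2c_1$. The average training hinge loss of $f$ exceeds that of $g$ by at most $\|g\|^2/(2c_0m)$. For large $m$ it is therefore at least $c_1$ below that of either constant $\pm1$. The hinge loss is 1-Lipschitz, so (5) follows.

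*Step 3: upper bound on $|F|$.* Let $j=\lfloor(t+\varepsilon)D\rfloor$. Let $p$ be the Taylor polynomial of order $j$ of $\omega f$, and put $h_s=p-sE_j$. For $i\in F$ we have $f(x_i)=y_i$, so Lemma 7 gives
$$|h_{y_i}(x_i)|\le\Gamma^{-\varepsilon+o(1)}.$$
By (5), each $h_s$ has absolute value at least $c_1/2$ at some point of $\mathbb B$. Thus $|h_s|\ge c_1r^{-j}/2=\Gamma^{-o(1)}$.

The pair $h$ belongs to the space
$$W_j=\{(q-\lambda E_j,\ q+\lambda E_j):\deg q\le j,\ \lambda\in\mathbb R\},$$
whose dimension is at most $N(j)+1$. By (3) we have $j=O(D)$, so Lemma 5 applies to all relevant spaces $W_j$ simultaneously. Apply it to $h/\min_s|h_s|$, noting that $\Gamma^{-\varepsilon+o(1)}\le e^{-LD}$ for large $m$. We obtain
$$|F|/m\le(t+\varepsilon)^d/d!+\varepsilon+o(1). \tag{6}$$

*Step 4: lower bound on $|F|$.* We show that
$$t\le\rho(|F|)+4\varepsilon+o(1). \tag{7}$$
If $|B|<n_0$, then $|A|=|F|+o(m)$ and (7) follows from (3).

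Otherwise $C$ is finite. Take $p$ from Lemma 8 with $s_i=y_i$, scaled so that $|p|=1$. Since $p$ vanishes on $F$ and $\alpha_i=C$ on $B$,
$$C\,\Gamma^{-\varepsilon}<|\langle f,p/\omega\rangle|\le\|f\|\,\Gamma^{\rho(|F|)+3\varepsilon+o(1)}.$$
By (1) we have $C\ge\|f\|^2/m$, and (7) follows.

Let $\varepsilon$ tend to zero along a sequence. Then (6) and (7) give $|F|/m=t^d/d!+o(1)$, and (4) completes the proof. ■

In particular, for any rule that selects $C$ from the grid using the data,
$$R(f_C)\le\hat V(f_C)+\Psi(f_C)/m+o(1). \tag{8}$$

The theorem measures the overreaction noted by Parrado-Hernández et al. (2012). Multiplying the norm by any fixed power of $m$ multiplies a quadratic complexity term by a power of $m$, yet changes $\Psi/m$ by $o(1)$. By (1), the gap cannot become visible until $\ln C$ reaches the order $m^{1/d}\ln m$.

### 4.2 The Hard Margin SVM

For $C=\infty$ the empirical margin error is zero, and the true margin error has a description in which the kernel does not appear. Let $j^*$ be the least degree of a polynomial $p$ with $y_ip(x_i)>0$ for all $i\le m$.

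**Theorem 11 (Degree law)** *Under Assumption 1, almost surely*
$$V(f_\infty)=\frac1m\binom{j^*+d}{d}+o(1),\qquad \ln\|f_\infty\|^2=\big(j^*+o(m^{1/d})\big)\,\frac{\ln m}{d}.$$

**Proof** Note that $\|f_\infty\|\ge1$. By Theorem 10 and (4), both claims follow once we show that $t=j^*/D+o(1)$.

By Lemma 7(b), the Taylor polynomial of order $\lfloor(t+\varepsilon)D\rfloor$ of $\omega f_\infty$ has error less than one on $\mathbb B$. It therefore separates the sample, and $j^*\le(t+\varepsilon)D$.

Conversely, let $p$ be a separating polynomial of degree $j^*$ with $|p|=1$. Apply Lemma 5 to the spaces $\{(q,q):\deg q\le j\}$ with $j=O(D)$. The set $U=\{i:|p(x_i)|\le e^{-LD}\}$ then has at most $N(j^*)+\varepsilon m$ elements. Put
$$g=g_U+\lambda\,p/\omega,\qquad \lambda=\Big(1+\sup_{z\in\mathbb B}|g_U(z)|\Big)e^{LD+r^2/2}=\Gamma^{o(1)}.$$
On $U$, the first term has margin one and the second has positive margin. Outside $U$, the margin of the second term is at least $1+|g_U(x_i)|$. So $g$ is feasible and $\|f_\infty\|\le\|g\|$. By (2) and Lemma 7(a),
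$$t\le\rho\big(N(j^*)+\varepsilon m\big)+\varepsilon+o(1).$$
Letting $\varepsilon\to0$ gives $t\le j^*/D+o(1)$. ■

Rescaling the inputs does not change $j^*$. Hence any two fixed bandwidths give hard margin SVMs whose margin errors differ by $o(1)$. The degree can also be computed or bounded directly. Let $R_{\rm NN}=\mathbb E[2\eta(1-\eta)]$ be the asymptotic error of the nearest neighbour rule (Cover and Hart, 1967).

**Corollary 12 (Values of the law)** *Under Assumption 1, the following hold almost surely.*

*(a) If $d=1$, then $V(f_\infty)\to R_{\rm NN}$ and $\ln\|f_\infty\|^2/(m\ln m)\to R_{\rm NN}$.*

*(b) If $\eta\equiv1/2$, then $\Psi(f_\infty)/m\to1/2=R(f_\infty)$. Hence the constant $1/d!$ in (8) cannot be reduced in any dimension.*

*(c) In general, $\limsup_m\Psi(f_\infty)/m\le2^dR^*$.*

**Proof** (a) On the line, $j^*$ is the number of adjacent pairs of inputs with different labels. By Lebesgue's differentiation theorem, for almost every $x$ the left neighbour of an input at $x$ has label one with probability tending to $\eta(x)$. So $\mathbb Ej^*/m\to R_{\rm NN}$. Replacing one example changes $j^*$ by at most two, and McDiarmid's inequality gives almost sure convergence.

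(b) The monomial vectors are almost surely in general position. The counting theorem of Cover (1965) then gives
$$\Pr(j^*\le j)=\Pr\big(\mathrm{Bin}(m-1,1/2)<N(j)\big).$$
Hoeffding's inequality yields $N(j^*)/m\to1/2$. Also $R(f_\infty)=1/2$, because $f_\infty$ vanishes only on a null set.

(c) Fix a polynomial $p_0$ with $R(p_0)\le R^*+\varepsilon$, and let $U=\{i:y_ip_0(x_i)\le0\}$. For $i\notin U$, take $q_i$ from Lemma 6. For large $\lambda$, the polynomial $\omega g_U+\lambda p_0\sum_{i\notin U}q_i^2$ separates the sample. Its degree is at most $2(\rho(|U|)+\varepsilon)D+\deg p_0$, and $|U|/m\to R(p_0)$. Let $\varepsilon\to0$. ■

On the line, the law gives the classification error itself.

**Theorem 13 (Exact error on the line)** *Let $d=1$, let Assumption 1 hold, and suppose that $0<\eta(x)<1$ almost surely. Then $R(f_\infty)\to R_{\rm NN}$ in probability.*

The proof is given in Appendix A. It shows that $|f_\infty(x)|>1$ at all but a vanishing fraction of test points.

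## 5. A Distribution-Free Bound

This section drops Assumption 1 and works at a finite sample size. The price is a factor $e$ and a bound in expectation. The first result holds for an arbitrary kernel with feature map $\phi$.

**Theorem 14 (Volume–margin bound)** *Let $w$ be the hard margin SVM of a separable sample. Let $I$ be its set of leave-one-out errors, with $k=|I|\ge1$, and let $K_I$ be the kernel matrix of these examples. Then*
$$k\le\|w\|^2\,(\det K_I)^{1/k}.$$

**Proof** Put $z_i=y_i\phi(x_i)$ and write $w=\sum_i\alpha_iz_i$ with optimal dual variables, so that $\sum_i\alpha_i=\|w\|^2$. Let $w^i$ be the SVM trained without example $i$. Then $I=\{i:\langle w^i,z_i\rangle\le0\}$.

For $i\in I$ we have $\alpha_i>0$ and $\langle w,z_i\rangle=1$. Put $\delta_i=w-w^i$ and $b_i=\langle\delta_i,z_i\rangle\ge1$. Optimality of $w^i$ gives $\langle w^i,\delta_i\rangle\ge0$. Moreover, $\langle\delta_i,z_l\rangle\le0$ whenever $l\ne i$ and $\alpha_l>0$. Therefore
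$$\|\delta_i\|^2\le\langle\delta_i,w\rangle\le\alpha_ib_i.$$

Suppose that $i\ne l$ both lie in $I$ and $\langle\delta_i,z_l\rangle\ne0$. Then constraint $l$ is slack at $w^i$, so $w^i$ is also the SVM trained without both $i$ and $l$. The vector $w^l$ is feasible for that problem. It differs from $w^i$ because it satisfies constraint $i$. Hence $\|w^i\|<\|w^l\|$.

Ordering $I$ by $\|w^i\|$ thus makes the matrix $(\langle\delta_i,z_l\rangle)_{i,l\in I}$ triangular, with determinant $\prod_ib_i$. The Cauchy–Schwarz inequality for Gram determinants and Hadamard's inequality give
$$\prod_{i\in I}b_i^2\le\det K_I\prod_{i\in I}\|\delta_i\|^2\le\det K_I\prod_{i\in I}\alpha_ib_i.$$
It follows that $1\le\det K_I\prod_{i\in I}\alpha_i\le\det K_I\,(\|w\|^2/k)^k$. ■

Replacing the geometric mean of the eigenvalues of $K_I$ by their arithmetic mean recovers the radius–margin bound. The span bound of Vapnik and Chapelle (2000) is a different geometric refinement. Determinants also appear in the mistake bound of the second-order perceptron (Cesa-Bianchi et al., 2005), whereas here the algorithm is the ordinary SVM.

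**Corollary 15 (Distribution-free margin bound)** *For the Gaussian kernel and every distribution whose input has no atoms and lies in a ball of radius $r_0$,*
$$\mathbb E\,R\big(f_\infty^{(m-1)}\big)\le\frac{e\;\mathbb E\,\Psi\big(f_\infty^{(m)}\big)+c}{m}\qquad\text{for all } m\ge2.$$
*The superscript is the sample size, and $c$ depends only on $d$ and $r_0/\sigma$.*

**Proof** Centre the ball at the origin and take $\sigma=1$. Truncating the basis of Section 3.3 at degree $j$ writes $K_I$ as a matrix of rank at most $N(j)$ plus a positive semidefinite matrix of trace at most $k\,r_0^{2j+2}/(j+1)!$. This trace bounds the $n$th largest eigenvalue $\lambda_n$ whenever $n>N(j)$.

With $J=(d!\,k)^{1/d}$, Stirling's formula gives, uniformly in $n\le k$,
$$\ln\lambda_n\le-(n/k)^{1/d}J\ln J+O(J).$$
Averaging over $n$ and using Theorem 14, we get
$$\ln\|f_\infty\|^2\ge\frac d{d+1}J\ln J-O(J).$$
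Thus $\Psi(f_\infty)\ge\big((1+1/d)^{-d}-o(1)\big)k$ as $k\to\infty$. Since $(1+1/d)^d<e$, we have $k\le e\Psi(f_\infty)+c$ for every sample. Finally, $\mathbb Ek/m=\mathbb ER(f_\infty^{(m-1)})$ by exchangeability. ■

## 6. Conclusions

For the Gaussian kernel in fixed dimension, the norm of the SVM predicts the gap between true and empirical margin error exactly, to first order. The prediction is logarithmic in the norm, and it remains correct when noisy labels are fitted without error. The hard margin SVM uses as many degrees of freedom as the simplest separating polynomial, whatever its bandwidth.

Two limitations should be stated. First, the law is asymptotic. Its proof neglects factors $e^{O(D)}$ against $D^{D/2}$, so convergence may be very slow, and we make no claim about numerical accuracy on benchmark data. Second, for $d\ge2$ the equality concerns the margin error. For the classification error we have proved the upper bound (8) and the optimality of its constant. Whether $R(f_\infty)$ and $V(f_\infty)$ agree asymptotically for all noisy distributions, as in Theorem 13, remains open.

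## Appendix A. Proof of Theorem 13

By Corollary 12(a), it suffices to show that $\Pr(|f(x)|\le1)\to0$ for $f=f_\infty$. The probability is over the sample and an independent test input $x$.

*Reduction to roots.* By Theorem 11 and Lemma 7(b), there is a sequence $\varepsilon_m\to0$ such that, with probability tending to one, a polynomial $p$ of degree at most $j^*+\varepsilon_mm$ approximates $\omega f$ to within $1/2$ on $\mathbb B$. We work on this event. Then $y_ip(x_i)\ge\omega(x_i)/2$, so $p$ has a root between any two adjacent inputs with different labels. Choose one root in each such gap and call it *pinned*. The other complex roots, at most $\varepsilon_mm$ with multiplicity, are *free*.

Use the coordinate $u=m(z-x)$, which places the test input at zero. Let $a<0<b$ be training inputs in a fixed bounded window, and let $\lambda=b/(b-a)$, so that $\lambda a+(1-\lambda)b=0$. Define
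$$\Delta(a,b)=\lambda\ln|p(a)|+(1-\lambda)\ln|p(b)|-\ln|p(0)|.$$
On the window, $\omega$ varies by a factor $1+o(1)$. So $|f(x)|\le1$ implies
$$\Delta(a,b)\ge-\ln3-o(1)\qquad\text{for all such } a,b. \tag{9}$$
On the other hand, $\Delta(a,b)$ is the sum over the roots $\zeta$ of
$$k(\zeta)=\lambda\ln|a-\zeta|+(1-\lambda)\ln|b-\zeta|-\ln|\zeta|.$$

*Free roots.* We have $k(\zeta)=O(|\zeta|^{-2})$ for large $|\zeta|$. Since $x$ is independent of the sample and has a bounded density,
$$\mathbb E\sum_{\zeta\ \rm free}\min(1,|\zeta|^{-2})=O(\varepsilon_m).$$
With probability tending to one, no free root therefore lies in any given bounded set, and the total contribution of the free roots tends to zero in probability.

*Pinned roots.* Fix a large $L$, put $M=L^2$, and consider $|a|,|b|=O(L)$. By concavity of the logarithm, $k(\zeta)\le0$ for real $\zeta\notin[a,b]$. In an upper bound we may thus discard the pinned roots outside $[-M,M]$.

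Replace each $\ln$ in $k$ by $\ln^+=\max(\ln,0)$. This lowers the sum by at most $Y=\sum_{\zeta\ \rm pinned}\ln^+(1/|\zeta|)$, and the bounded density gives $\mathbb EY=O(1)$.

Let $\Pi$ be the counting measure of those inputs whose label differs from that of their left neighbour. These points interlace the pinned roots. By summation by parts, replacing the roots by $\Pi$ changes each sum of $\ln^+|v-\zeta|$ over $[-M,M]$ by $O(\ln L)$.

For a constant $\nu$ specified below, put
$$H(v)=\int_{-M}^M\ln^+|v-u|\,\big(\Pi(du)-\nu\,du\big).$$
The function $v\mapsto\int_{-M}^M\ln^+|v-u|\,du$ is even and has second derivative $O(1/M)$ on $|v|\le M/2$. It varies by $O(1)$ when $|v|=O(L)$. Altogether,
$$\Delta(a,b)\le\lambda H(a)+(1-\lambda)H(b)-H(0)+Y+O(\ln L)+o_P(1), \tag{10}$$
where $o_P(1)$ refers to $m\to\infty$ with $L$ fixed.

*The local limit.* Almost surely, $x$ is a Lebesgue point of the densities of both classes, and both densities are positive there. Conditionally on $x$, the rescaled labelled sample converges in total variation on bounded windows to two independent homogeneous Poisson processes.

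In this limit, $\Pi$ is the jump process of a stationary two-state Markov chain, whose state is the label of the last point to the left. Let $\nu$ be its intensity. The covariance measure of $\Pi$ is an atom at zero plus an integrable density, so
$$\operatorname{Var}\int h\,d\Pi\le c\,\|h\|_2^2. \tag{11}$$
If compactly supported functions $h_L$ converge to $h$ in $L^2(\mathbb R)$, then as $L\to\infty$,
$$L^{-1/2}\int h_L(u/L)\,\big(\Pi(du)-\nu\,du\big)\ \Longrightarrow\ \gamma\int h\,dW.$$
Here $W$ is Brownian motion and $\gamma>0$, and the convergence holds jointly for finitely many functions. For step functions this is the central limit theorem for alternating renewal processes. The general case follows from (11).

For $s>0$, take $a$ and $b$ to be the sample points nearest to $-sL$ and $sL$. They lie within $O_P(1)$ of these positions, so $\lambda=1/2+O_P(1/L)$. By (11), $\mathbb EH'(v)^2=O(1)$ uniformly in $v$ and $L$. Hence
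$$\lambda H(a)+(1-\lambda)H(b)=\tfrac12H(-sL)+\tfrac12H(sL)+O_P(1).$$
It follows that, jointly for finitely many values of $s$,
$$L^{-1/2}\big(\lambda H(a)+(1-\lambda)H(b)-H(0)\big)\ \Longrightarrow\ \gamma\,G(s),\qquad G(s)=\frac12\int\ln\Big|1-\frac{s^2}{u^2}\Big|\,dW(u).$$

*Conclusion.* The integrands defining $G$ are dilations of one square-integrable function. The correlation of $G(s)$ and $G(s')$ therefore tends to zero as $s'/s\to\infty$. Given $\delta>0$, we can choose widely separated $s_1,\dots,s_n$ with $\Pr(\min_lG(s_l)<0)>1-\delta$.

By (9) and (10), the event $|f(x)|\le1$ requires all $n$ expressions $\lambda H(a)+(1-\lambda)H(b)-H(0)$ to be at least $-Y-O(\ln L)-o_P(1)$. Let $m\to\infty$ and then $L\to\infty$, using $\mathbb EY=O(1)$ and dominated convergence over $x$. This gives $\limsup_m\Pr(|f(x)|\le1)\le\delta$, and $\delta$ was arbitrary. ■
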